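# An Analysis of the Words Selected by LIME: Few Words Decide Every Stable Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

LIME explains a prediction on a text by displaying a few words. Existing theory computes the coefficients of these words for specific models, but it does not say whether the words left out matter. In this paper, we address this question for arbitrary models. Call a prediction $\delta$-stable if it survives every way of keeping or deleting a random $2\delta$-fraction of the words. For any model and any document, we find $K$ words that, together with the deletion rate, determine the $\delta$-stable predictions on LIME's perturbed documents, except with probability $O(K^{-c\delta})$. The bound depends neither on the model nor on the length of the document, and the exponent is optimal up to the constant $c$. A blockwise variant of LIME always finds these words, and LIME itself finds them when each word has a fixed polarity. For monotone models no stability is needed, and we determine the optimal error as a function of $K$ and the bandwidth. As by-products, we remove a $\log\log$ factor from two bounds in the theory of influences.

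## 1 Introduction

Most text classifiers in use are too large to be read, so their users rely on post-hoc explanations. A standard choice is LIME (Ribeiro et al., 2016). Given a model and a document, it proceeds in four steps:

(i) delete words at random to obtain perturbed documents;

(ii) query the model on these documents;

(iii) fit a weighted linear surrogate on the presence of each word;

(iv) display the $K$ words with the largest coefficients in absolute value.

Mardaoui and Garreau (2021) analyzed the first three steps. They identified the limit of the coefficients and showed that it is sensible for linear models and small decision trees. They set the last step aside, and named more complex models as the next goal.

The last step is the one the user sees. Someone who is shown $K$ words will conclude that these words account for the behavior of the model. This does not follow from the other coefficients being small. A vote between a thousand positive and a thousand negative words gives a tiny coefficient to each, and no short list predicts its outcome.

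However, the outcome of this vote is fragile: whoever controls a small random fraction of the words can reverse it. We show that fragility is the only obstacle to a short explanation, whatever the model.

**Contributions.** Let $d$ be the number of distinct words in the document. None of our error bounds depends on $d$.

- For **every model**, we show that **$K=(C/\epsilon)^{C/\delta}$ words determine the $\delta$-stable predictions up to error $\epsilon$**. These words can be found with $O(K^2\log d)$ queries, by running LIME on random blocks of words (Theorem 1).
- When each word has a fixed polarity, **the words displayed by LIME itself have this property** (Theorem 2).
- For monotone models, **the displayed words and the length of the perturbed document explain the model up to an error $O(\log(e/\nu)/\log K)$**, where $\nu\le1$ is the bandwidth (Theorem 3). This relies on the random number of deletions of LIME for text, and it fails at a fixed deletion rate.
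- **These rates are optimal**, for any way of choosing $K$ words (Proposition 1).

**Related work.** LIME has also been analyzed for tabular data (Garreau and von Luxburg, 2020) and images (Garreau and Mardaoui, 2021). These works describe the coefficients rather than the information carried by the selected features. Bilodeau et al. (2024) show that several attribution methods can be uninformative on rich model classes.

Our results are *junta theorems*: they approximate a function using few coordinates. The theorem of Friedgut (1998) needs $\exp(O(I/\epsilon))$ coordinates, where $I$ is the total influence; see Biau (2026) for real-valued monotone functions. We make no assumption on $I$.

Three earlier results are close to ours. Austin (2016) proved that functions on $[0,1]^d$ that are Lipschitz for the $\ell_\infty$ distance are close to juntas. Dinur and Friedgut (2009) showed that intersecting families are nearly contained in juntas. Dinur, Friedgut and Regev (2008) did the same for independent sets in graph powers, with a size polynomial in $1/\epsilon$ and an exponent that depends on the graph. For a fixed deletion rate and a fixed $\delta$, the existence of a small set of words is therefore in line with known results. What we add is the optimal exponent $1/\delta$, one set of words for all deletion rates, and the fact that LIME finds it. The exponent is essential for Section 4, where $\delta$ is of order $1/\log K$.

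Kalai and Lifshitz (2025) proved that a monotone Boolean function with Shapley values at most $\tau$ has a threshold interval of length $O(1/\log(1/\tau))$. In our language, this is the case where no word needs to be displayed. We sharpen their second main bound in Section 4.2, together with a bound of Eldan, Wigderson and Wu (2023).

## 2 LIME for text data

We fix a document with $d$ distinct words. A perturbed document is a vector $z\in\{0,1\}^d$, where $z_j=1$ if word $j$ is kept, and $|z|$ is the number of kept words. The model is any function $f:\{0,1\}^d\to[0,1]$. The TF-IDF transform, or any other vectorizer, is part of $f$. We write
$$D_jf(z):=f(z^{j\to1})-f(z^{j\to0})$$
for the effect of word $j$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 Sampling

LIME draws a number of deletions uniformly in $\{1,\dots,d\}$ and removes a uniform set of words of that size. We use the following description. Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$, and set
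$$z(t)_j:=\mathbf 1_{U_j\le t},\qquad t\in\mathbb R .$$
Draw a *retention rate* $t$ independently of $U$, and put $z=z(t)$. If $t$ is uniform on $[0,1]$, then $|z|$ is uniform on $\{0,\dots,d\}$. Conditionally on at least one deletion, this is exactly the sampling of LIME.

For a set of words $B$, we let
$$f_B:=\mathbb E[f(z)\mid z_B,t].$$
This is the mean prediction when all the words outside $B$ are drawn again.

### 2.2 Weights and surrogate model

LIME gives a sample the weight $k(|z|/d)$, where
$$k(t):=\exp\Big(-\frac{(1-\sqrt t)^2}{2\nu^2}\Big)$$
and $\nu>0$ is the bandwidth. We set $h:=\min(\nu,1)$. Let $\mathbb E_\pi$ denote expectation under the law of LIME's samples, reweighted by $k$ and normalized. As in Mardaoui and Garreau (2021), we ignore the ridge penalty. Their Theorem 1 shows that the empirical coefficients then converge to the vector $\beta\in\mathbb R^d$ given by
$$(\beta_0,\beta)=\arg\min\ \mathbb E_\pi\big[(f(z)-\beta_0-\beta^\top z)^2\big].$$

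We let $\mu_\nu$ be the law on $[0,1]$ with density proportional to $k$. Drawing $t\sim\mu_\nu$ reproduces the weighted law of LIME, up to an error that vanishes as $d$ grows (Lemma 4).

### 2.3 Selecting words

We study two rankings. The first is the usual one, by decreasing $|\beta_j|$.

The second runs LIME on a few words at a time. Draw $(t,z)$, and an independent *block* $R$ that contains each word independently with probability $\rho$. Freeze the words outside $R$, resample those of $R$ at rate $t$, and fit a linear surrogate by least squares. The limit coefficient of a word $j\in R$ is
$$\gamma_j:=\mathbb E[D_jf(z)\mid t,R,z_{R^c}].$$

**Definition 1 (Block scores).** The block score of word $j$ is $s_j:=\mathbb E\big[t(1-t)\gamma_j^2\,\mathbf 1_{j\in R}\big]$.

This is the average variance explained by word $j$ in these surrogates. Up to the factor $\rho$, it is a noisy influence (see O'Donnell, 2014), averaged over $t$.

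### 2.4 Stable predictions

Fix $\delta\ge0$. Call word $j$ *borderline* if $t-\delta<U_j\le t+\delta$. This happens independently for each word, with probability at most $2\delta$. Keeping or deleting the borderline words at will produces the documents
$$\mathcal B(t,\delta):=\{y\in\{0,1\}^d:\ z(t-\delta)\le y\le z(t+\delta)\}.$$
Let $f^-$ and $f^+$ be the minimum and maximum of $f$ on $\mathcal B(t,\delta)$. The prediction $f(z)$ is *$\delta$-stable* if $f^-=f^+$.

**Definition 2 (Error and oscillation).** For a predictor $\hat f$, we set
$$\mathcal L_\delta(\hat f):=\mathbb E\,\mathrm{dist}\big(\hat f,[f^-,f^+]\big),\qquad \Omega_\delta(f):=\mathbb E[f^+-f^-].$$

If $f$ takes values in $\{0,1\}$, the probability that the prediction is $\delta$-stable and that rounding $\hat f$ gets it wrong is at most $2\mathcal L_\delta(\hat f)$. For any $f$,
$$\mathbb E|f(z)-\hat f|\le\Omega_\delta(f)+\mathcal L_\delta(\hat f).\tag{1}$$

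## 3 Main results

### 3.1 Arbitrary models

**Theorem 1 (Few words decide the stable predictions).** *Let $f:\{0,1\}^d\to[0,1]$ be any model, let $t$ have any law on $(0,1)$, and let $K\ge3$. Take $\rho=K^{-1/2}$, and let $J$ consist of the $K$ words with the largest block scores. Let $\hat f$ be the average of $f_{J\setminus R}$ over the block $R$, which is a function of $(z_J,t)$. Then, for every $\delta\in[1/\log K,1]$,*
$$\mathcal L_\delta(\hat f)\le CK^{-c\delta}\,\Omega_\delta(f)+CK^{-c}.$$
*The same holds if the scores are only known within $1/K$. Such estimates are obtained with probability $1-\eta$ from $O(K^2\log(2d/\eta))$ queries to $f$.*

If $d\le K$, then $J$ contains all the words. Since $\Omega_\delta\le1$, the theorem gives $\mathcal L_\delta(\hat f)\le CK^{-c\delta}$. Thus $K=(C/\epsilon)^{C/\delta}$ words suffice for an error $\epsilon$.

The theorem also controls the ordinary error. Taking $\delta=1/\log K$ in Eq. (1), we get
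$$\mathbb E|f(z)-\hat f|\le C\,\Omega_{1/\log K}(f)+CK^{-c}.$$
In other words, up to a constant factor and a term $K^{-c}$, **ignoring all the words outside the top $K$ costs no more than handing a random $2/\log K$ fraction of the words to an adversary.**

### 3.2 Models with polarities

The usual ranking cannot work for all models. Take $f(z)=z_1z_2+(1-z_1)z_3$. By exchangeability, $\mathbb E_\pi[f(z)(z_1-z_4)]=0$, which gives $\beta_1=\beta_4$ by Eq. (7) below. At every bandwidth, LIME ties the decisive word $1$ with the unused words. The cause is that the effect of word $1$ changes sign with the context.

**Definition 3 (Unate and monotone models).** The model $f$ is *unate* if, for each $j$, either $D_jf\ge0$ everywhere or $D_jf\le0$ everywhere. It is *monotone* if $D_jf\ge0$ for all $j$.

A unate model can have interactions of any order. Examples include naive Bayes and logistic regression on word counts, as well as tree ensembles and networks trained on counts under monotonicity constraints. Normalizing the TF-IDF vector can destroy the property, in which case Theorem 1 still applies.

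**Theorem 2 (LIME finds the words).** *Let $f$ be unate, $t\sim\mu_\nu$, and $K\ge3$. Let $J$ consist of the $K$ words with the largest $|\beta_j|$. Then, for every $\delta\in[1/\log K,1]$,*
$$\mathcal L_\delta(f_J)\le CK^{-c\delta}\,\Omega_\delta(f)+Ch^{-1}K^{-c}.$$
*The same holds if $J$ is computed from any $\hat\beta$ with $\|\hat\beta-\beta\|_\infty\le K^{-1/4}$.*

The last sentence covers the empirical coefficients, with high probability, once the number of samples is large enough.

### 3.3 Optimality

**Proposition 1 (Lower bound).** *Let $K\ge3$, $t\sim\mu_\nu$, and $0\le\delta\le h/24$. For all large $d$, there is a monotone $f:\{0,1\}^d\to\{0,1\}$ such that, for every set $J$ of $K$ words and every function $\hat f$ of $(z_J,t,|z|)$,*
$$\mathcal L_\delta(\hat f)\ge c\,\min\Big(1,\frac{\log(e/h)}{\log K}\Big)\,K^{-C\delta/h}.$$
*If instead $t=1/2$ is fixed, the same holds with the bound $\mathbb E|f(z)-\hat f|\ge1/8$.*

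Fix the bandwidth. Since $1/\log K\ge\delta K^{-\delta}$, reaching an error $\epsilon\le c\delta^2$ requires $K\ge(1/\epsilon)^{\Omega(1/\delta)}$. So **the number of words needed in the worst case is $(1/\epsilon)^{\Theta(1/\delta)}$.**

### 3.4 Sketch of the proof

Suppose that $f$ is a classifier, and fix $t$. Let $g_r$ be the indicator that $\mathcal B(t,r)$ contains a document with label $1$. It increases with $r$. Even when all words are influential for $f$, only polynomially many in $m$ can have influence above $1/m$ on some $g_r$ with $r\ge1/m$. Let $B$ contain these words.

The main step uses two copies $U$ and $U'$ that agree on $B$ and are independent elsewhere. For $u\le v$, consider the event
$$\{g_u(U')=1,\ g_v(U)=0\}.$$
It expresses that the words of $B$ failed to decide the prediction. Given these words, its probability is at most $1/4$, so **this event is never close to a function of $B$**. An entropy inequality then forces its boundary to be at least $c\log m$ times its probability. But the boundary is exactly the rate at which the probability decreases as $u$ and $v$ move apart. The probability therefore decays like $m^{-c(v-u)}$.

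It remains to pass from $B$ to the selected words. Since $B$ is small, we can afford to drop each of its words that has a low score. The full proof is in the supplementary material.

## 4 Consequences for specific models

### 4.1 Monotone models

For a monotone model, $f^\pm=f(z(t\pm\delta))$. A monotone classifier changes its label at most once as $t$ increases. Because LIME draws $t$ at random, few samples fall near this change, and most predictions are stable.

**Theorem 3 (Monotone models).** *Let $f$ be monotone and let $J$ be as in Theorem 2. Then*
$$\mathbb E_\pi\Big|f(z)-\mathbb E_\pi\big[f(z)\,\big|\,z_J,|z|\big]\Big|\le C\,\frac{\log(e/h)}{\log K}.$$
*Conversely, for all large $d$, there is a monotone classifier for which every set of $K$ words gives an error of at least $c\min(1,\log(e/h)/\log K)$.*

**Role of the bandwidth.** An error $\epsilon$ requires $K=(e/h)^{\Theta(1/\epsilon)}$ words in the worst case. A more local explanation must therefore be longer, and the cost is polynomial in $1/\nu$.

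**Role of the sampling.** At the fixed rate $t=1/2$, which LIME uses for images, the error can stay above $1/8$ for every $K$ (Proposition 1). So **the random number of deletions is what makes every monotone model explainable by few words.**

### 4.2 Shapley values and small influences

The Shapley value of word $j$ is $\mathrm{Sh}_j=\int_0^1\mathbb E[D_jf(z(t))]\,dt$ (Owen, 1972). It can replace $\beta_j$ in the ranking.

**Corollary 1 (Junta theorem for Shapley values).** *Let $f$ be monotone, let $t$ be uniform, and let $J$ consist of the $K\ge3$ words with the largest Shapley values. Then $f(z)$ is within $C/\log K$ in $L^1$ of a function of $(z_J,|z|)$.*

Our method also gives sharp bounds when no word is selected.

**Corollary 2 (Small influences).** *Let $f:\{0,1\}^d\to\{0,1\}$ and $t=1/2$. Put $\alpha=\mathbb Ef(z)$, and assume that $\mathbb P(D_jf(z)\ne0)\le\tau<1$ for all $j$. Then, for $0\le\delta\le1/2$,*
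$$\alpha\,\mathbb P(f^+=0)+(1-\alpha)\,\mathbb P(f^-=1)\le C\tau^{c\delta}.\tag{2}$$
*If moreover $f$ is monotone and $\alpha\in[1/4,3/4]$, then*
$$\max_j\mathrm{Sh}_j\le\frac{C}{\log(1/\tau)}.\tag{3}$$

Kalai and Lifshitz (2025) proved Eq. (3) with an extra factor $\log\log(1/\tau)$. They also gave an example showing that Eq. (3) cannot be improved.

The set $\mathcal B(1/2,\delta)$ is a random restriction that leaves each coordinate free with probability $2\delta$. Eq. (2) is therefore a form of the "It ain't over till it's over" theorem (Mossel et al., 2010). It shows that a balanced function is likely to stay nonconstant once the free fraction exceeds $C/\log(1/\tau)$. Eldan, Wigderson and Wu (2023) need an extra factor $\log\log(1/\tau)$. They also bound the variance of the restricted function from below, which we do not.

## 5 Conclusion

We showed that the stable predictions of any text model, on the perturbations of a document, are decided by the deletion rate and a bounded number of words. We determined this number up to a constant in the exponent. LIME finds these words for unate models, and a blockwise variant finds them in general.

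The guarantee concerns the choice of words, not the accuracy of a linear function of them. Our constants are also far from those needed for an explanation of ten words. Obtaining practical constants, and measuring $\Omega_\delta$ on trained models, are natural next steps.

## References

T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.*, 2016.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

M. Benaïm and R. Rossignol. Exponential concentration for first passage percolation through modified Poincaré inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2008.

G. Biau. Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.

B. Bilodeau, N. Jaques, P. W. Koh, and B. Kim. Impossibility theorems for feature attribution. *PNAS*, 2024.

I. Dinur and E. Friedgut. Intersecting families are essentially contained in juntas. *Combin. Probab. Comput.*, 2009.

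I. Dinur, E. Friedgut, and O. Regev. Independent sets in graph powers are almost contained in juntas. *Geom. Funct. Anal.*, 2008.

R. Eldan, A. Wigderson, and P. Wu. An optimal "It ain't over till it's over" theorem. *STOC*, 2023.

D. Falik and A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.*, 2007.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

D. Garreau and U. von Luxburg. Explaining the explainer: A first theoretical analysis of LIME. *AISTATS*, 2020.

D. Garreau and D. Mardaoui. What does LIME really see in images? *ICML*, 2021.

G. Kalai and N. Lifshitz. On Shapley values and threshold intervals. arXiv:2502.05990, 2025.

D. Mardaoui and D. Garreau. An analysis of LIME for text data. *AISTATS*, 2021.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 2010.

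R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

G. Owen. Multilinear extensions of games. *Management Science*, 1972.

M. T. Ribeiro, S. Singh, and C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. *KDD*, 2016.

L. Russo. An approximate zero-one law. *Z. Wahrsch. Verw. Gebiete*, 1982.

M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.

---

# Supplementary material

## Organization of the supplementary material

Section A treats one set of documents at one retention rate. Section B deduces a general bound on the error. The two rankings are studied in Section C, where Theorems 1 and 2 are proved. Section D proves the upper bounds of Section 4, and Section E the lower bounds.

**Notation.** We write $\mathbb E_t$ and $\mathbb P_t$ when $t$ is fixed. For a $\{0,1\}$-valued function $\chi$ of independent variables, $\mathrm{Inf}_i(\chi)$ is the probability that $\chi$ changes when variable $i$ is resampled. For $Y\ge0$, we set $\mathrm{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. The function
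$$\ell(x):=x\log(e/x)$$
increases on $(0,1]$ and satisfies $x\le\ell(x)\le1$. We often use Bessel's inequality in the following form: if $Y\in[0,1]$ and the $X_j$ are independent, then $\sum_j\mathrm{Cov}(Y,X_j)^2/\mathrm{Var}(X_j)\le1/4$.

## A The study of a single set

### A.1 Conditional variance and boundary

Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$. Cut $[0,1]$ at no more than four interior points. Assume that one of the resulting intervals has length at least $1-\Lambda$, where $\Lambda\in(0,1]$. A *step function* is a function of $X$ that is constant on each product of these intervals.

For a step function $\varphi$ and a cut point $x$, let $\nabla_{i,x}\varphi$ be the value of $\varphi$ when $X_i$ is just right of $x$, minus its value when $X_i$ is just left of $x$. Set
$$\mathcal D(\varphi):=\sum_{i}\sum_x\mathbb E\big[(\nabla_{i,x}\varphi)^2\big].$$

The next lemma is a version of Friedgut's theorem. Its proof follows the entropy method of Falik and Samorodnitsky (2007); see also Benaïm and Rossignol (2008).

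**Lemma 1 (Conditional variance and boundary).** *Let $\chi$ be a $\{0,1\}$-valued step function, $B$ a set of coordinates, and $m\ge2$. If $\mathrm{Inf}_i(\chi)\le1/m$ for all $i\notin B$, then*
$$\mathbb E\,\mathrm{Var}(\chi\mid X_B)\le\frac{9\,\ell(\Lambda)}{\log m}\,\mathcal D(\chi).$$

*Proof.* We first show that every step function satisfies
$$\mathrm{Ent}(\varphi^2)\le8\,\ell(\Lambda)\,\mathcal D(\varphi).\tag{4}$$
By tensorization of entropy, it suffices to treat $N=1$. By scaling, we may assume $\max\varphi-\min\varphi=1$. There are at most four jumps, so $\mathcal D(\varphi)\ge1/4$.

Let $a$ be the value of $\varphi$ on the long interval, and put $Y=(\varphi-a)^2$. Then $0\le Y\le1$ and $\mathbb EY\le\Lambda$. Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that $\mathrm{Ent}((\psi+a)^2)\le\mathrm{Ent}(\psi^2)+2\mathbb E\psi^2$ for bounded $\psi$ and real $a$. Hence
$$\mathrm{Ent}(\varphi^2)\le-\mathbb EY\log\mathbb EY+2\mathbb EY\le2\ell(\mathbb EY)\le2\ell(\Lambda),$$
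which proves Eq. (4).

Now reveal the coordinates one at a time, starting with those of $B$. For $i\notin B$, let $\Delta_i$ be the corresponding martingale increment of $\chi$. Then
$$W:=\mathbb E\,\mathrm{Var}(\chi\mid X_B)=\sum_{i\notin B}\mathbb E\Delta_i^2,$$
and we may assume $W>0$.

Fix a coordinate $j$ and a cut point $x$. The function $\nabla_{j,x}\Delta_i$ is zero if $i$ is revealed before $j$. For $i=j$, it is the conditional expectation of $\nabla_{j,x}\chi$ given the coordinates revealed so far. For later $i$, it is the martingale increment of $\nabla_{j,x}\chi$. By orthogonality,
$$\sum_{i\notin B}\mathcal D(\Delta_i)\le\mathcal D(\chi).$$

Next, $\mathbb E|\Delta_i|\le\mathrm{Inf}_i(\chi)$. Resampling $X_i$ can change $\chi$ only if $\chi$ has a jump along that coordinate and one of the two copies of $X_i$ lies outside the long interval. Thus $\sum_i\mathrm{Inf}_i(\chi)\le2\Lambda\mathcal D(\chi)$, and
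$$\sum_{i\notin B}(\mathbb E|\Delta_i|)^2\le\frac{2\ell(\Lambda)\mathcal D(\chi)}{m}.$$

Jensen's inequality, under the law with density proportional to $\Delta_i^2$, gives
$$\mathrm{Ent}(\Delta_i^2)\ge\mathbb E\Delta_i^2\,\log\frac{\mathbb E\Delta_i^2}{(\mathbb E|\Delta_i|)^2}.$$
We sum over $i$, and use Eq. (4) and the log-sum inequality:
$$8\ell(\Lambda)\mathcal D(\chi)\ge W\log\frac{mW}{2\ell(\Lambda)\mathcal D(\chi)}.$$
With $y=\ell(\Lambda)\mathcal D(\chi)/W$, this reads $\log m\le8y+\log(2y)$. We conclude since $\log(2y)\le y$. ∎

### A.2 The influential words

Fix $S\subseteq\{0,1\}^d$, $t\in[0,1]$, and an integer $m\ge2$. For $r\ge0$, set
$$g_r(U):=\mathbf 1_{\mathcal B(t,r)\cap S\ne\emptyset},\qquad G(r):=\mathbb Eg_r .$$
Both are nondecreasing in $r$. The idea of collecting influential coordinates over a whole range of parameters also appears in Kalai and Lifshitz (2025, Theorem 1.1).

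**Lemma 2 (Few words are ever influential).** *There is a set $A_{S,t}$ of at most $20m^4$ words such that $\mathrm{Inf}_j(g_r)\le1/m$ for all $j\notin A_{S,t}$ and all $r\in[1/m,1]$.*

*Proof.* Fix $r\in[1/m,1]$. Each word is borderline with the same probability $q\ge r$. If $q=1$, all the influences vanish, so assume $q<1$.

Let $g_r^j$ be the value of $g_r$ when word $j$ is made borderline. This can only enlarge $\mathcal B(t,r)$, so $g_r^j\ge g_r$. Put $e_j=\mathbb E[g_r^j-g_r]$. Since $g_r^j$ does not depend on $U_j$, we have $\mathrm{Inf}_j(g_r)\le2e_j$. The covariance of $g_r$ with the indicator that $j$ is borderline equals $qe_j$. By Bessel's inequality,
$$\sum_j\mathrm{Inf}_j(g_r)^2\le4\sum_je_j^2\le\frac1q\le m .$$
So at most $4m^3$ words satisfy $\mathrm{Inf}_j(g_r)\ge1/(2m)$.

Split $[1/m,1]$ into at most $4m+1\le5m$ classes according to the value of $\lfloor4mG(r)\rfloor$, and pick one point in each class. Let $A_{S,t}$ consist of the words with influence at least $1/(2m)$ at one of these points. If $r$ and $r'$ are in the same class, then
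$$|\mathrm{Inf}_j(g_r)-\mathrm{Inf}_j(g_{r'})|\le2\,\mathbb P(g_r\ne g_{r'})=2|G(r)-G(r')|\le\frac1{2m}.$$
The result follows. ∎

### A.3 Two copies

Let $B\supseteq A_{S,t}$. Let $U'$ agree with $U$ on $B$ and be an independent copy elsewhere. For $u\le v$, define
$$\chi_{u,v}:=g_u(U')\,\big(1-g_v(U)\big),\qquad\Psi(u,v):=\mathbb E\chi_{u,v}.$$

**Lemma 3 (Two-copy inequality).** *Let $1/m\le u<v\le1$ and $\min(1,t+v,1-t+v)\le\Lambda\le1$. Then*
$$\Psi(u,v)\le\frac{G(v)-G(u)}{m^{(v-u)/(24\ell(\Lambda))}-1}.$$

*Proof.* Take $u\le a<b\le v$, and view $\chi=\chi_{a,b}$ as a function of the independent variables $U_B$, $U_{B^c}$ and $U'_{B^c}$. It is a step function, whose cut points are those of $t\pm a$ and $t\pm b$ that lie in $(0,1)$. They are all within $v$ of $t$, so one interval has length at least $1-\Lambda$.

*Step 1: the boundary is large.* Put $p_r=\mathbb E[g_r\mid U_B]$. The two factors of $\chi$ are independent given $U_B$, and $p_a\le p_b$. Therefore
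$$\mathbb E[\chi\mid U_B]=p_a(1-p_b)\le\frac14 .$$
Since $\chi$ takes values in $\{0,1\}$, this gives $\mathbb E\,\mathrm{Var}(\chi\mid U_B)\ge\frac34\Psi(a,b)$.

A variable outside $B$ enters only one factor of $\chi$, so its influence is at most $1/m$ by Lemma 2. Lemma 1 yields
$$\mathcal D(\chi)\ge\frac{\log m}{12\,\ell(\Lambda)}\,\Psi(a,b).\tag{5}$$

*Step 2: the boundary is a derivative.* Assume that none of $t\pm a$, $t\pm b$ equals $0$ or $1$. Locally, $\mathbb E\chi$ is a polynomial in the cut points. Its derivative with respect to the cut point $x$ is $-\sum_i\mathbb E\nabla_{i,x}\chi$.

Making a word borderline can only increase $g_a$ or $g_b$. Hence the jumps of $\chi$ are nonnegative at $t-a$ and $t+b$, and nonpositive at $t+a$ and $t-b$. Each jump lies in $\{-1,0,1\}$, so its absolute value equals its square. It follows that
$$\partial_a\Psi(a,b)-\partial_b\Psi(a,b)=\mathcal D(\chi).$$

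*Step 3: integration.* We conclude as in the sharp threshold arguments of Russo (1982) and Talagrand (1994). Let $w=(u+v)/2$. The function $r\mapsto\Psi(w-r,w+r)$ is continuous on $[0,(v-u)/2]$. Apart from finitely many points, its derivative is $-\mathcal D(\chi_{w-r,w+r})$. By Eq. (5),
$$m^{(v-u)/(24\ell(\Lambda))}\,\Psi(u,v)\le\Psi(w,w).$$
Finally, we have the pointwise bound
$$\chi_{w,w}\le\chi_{u,v}+(g_w-g_u)(U')+(g_v-g_w)(U).$$
Thus $\Psi(w,w)\le\Psi(u,v)+G(v)-G(u)$, and the lemma follows by rearranging. ∎

## B The study of the error

In this section, $f$ is any model and $t$ has any law. The block $R$ has rate $\rho\ge0$, and $\hat f$ is the average of $f_{J\setminus R}$ over $R$. For $\rho=0$, this is $f_J$. The formula of Section 2.3 defines $\gamma_j$ for every word, and we set
$$I_j:=\mathbb E\big[t(1-t)\gamma_j^2\big].$$
We allow $\delta$ to depend on $t$, which is needed for Theorem 3.

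**Proposition 2 (General bound).** *Let $m\ge4$ be an integer. Assume that $\rho\le m^{-7}$ and that $I_j\le m^{-8}$ for all $j\notin J$. Let $\delta=\delta(t)\in[4/m,1]$ be measurable, and put $\Lambda=\min(1,t+\delta,1-t+\delta)$. Then*
$$\mathcal L_\delta(\hat f)\le\mathbb E\left[\frac{f^+-f^-+1/m}{m^{\delta/(48\ell(\Lambda))}-1}\right]+\frac{48}m .$$

*Proof.* Let $\mathcal S$ be the list of the $m$ sets $\{f\ge i/m\}$, for $1\le i\le m$, and of their complements. Let $A$ be the union of the sets $A_{S,t_0}$ over $S\in\mathcal S$ and $t_0\in\{1/m,2/m,\dots,1\}$. Then $|A|\le40m^6$.

*Step 1: sets containing $A$.* Fix $B\supseteq A$ and $t$, and write $M=m^{\delta/(48\ell(\Lambda))}-1$. Choose a grid point $t_0$ with $|t-t_0|\le1/m\le\delta/4$. Then
$$z(t)\in\mathcal B(t_0,\delta/4)\subseteq\mathcal B(t_0,3\delta/4)\subseteq\mathcal B(t,\delta).$$
Let $z'$ be the document obtained from $U'$ at rate $t$. We apply Lemma 3 at $t_0$, with $u=\delta/4$ and $v=3\delta/4$. For every $S\in\mathcal S$, the inclusions above give
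$$\mathbb P_t\big(z'\in S,\ \mathcal B(t,\delta)\cap S=\emptyset\big)\le\frac1M\,\mathbb P_t\big(z\notin S,\ \mathcal B(t,\delta)\cap S\ne\emptyset\big).$$
Let $\tilde f=\lfloor mf\rfloor/m$. Summing over $S\in\mathcal S$ and dividing by $m$, we obtain
$$\mathbb E_t\,\mathrm{dist}\big(\tilde f(z'),[\tilde f^-,\tilde f^+]\big)\le\frac1M\,\mathbb E_t[\tilde f^+-\tilde f^-].$$
We have $0\le f-\tilde f\le1/m$ and $\mathbb E_t[f(z')\mid U]=f_B$. The distance to an interval is convex, so Jensen's inequality gives
$$\mathbb E_t\,\mathrm{dist}\big(f_B,[f^-,f^+]\big)\le\frac{\mathbb E_t[f^+-f^-]+1/m}{M}+\frac1m.\tag{6}$$

*Step 2: dropping the words outside $J$.* By convexity again, it suffices to bound the error of $f_{J\setminus R}$ on average over $R$. We apply Eq. (6) to $B=(J\setminus R)\cup A$. It remains to show that
$$\mathbb E|f_B-f_{J\setminus R}|\le47/m .$$

The block $R$ meets $A$ with probability at most $|A|\rho\le40/m$. Fix a block that does not. Then $B\subseteq R^c$, and $B$ is the disjoint union of $J\setminus R$ and $A\setminus J$. By the Efron–Stein and Jensen inequalities,
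$$\mathbb E_t(f_B-f_{J\setminus R})^2\le\sum_{j\in A\setminus J}t(1-t)\,\mathbb E_t(D_jf_B)^2\le\sum_{j\in A\setminus J}t(1-t)\,\mathbb E_t\gamma_j^2 .$$
Averaging over $t$ and $R$, these blocks contribute at most $(|A|m^{-8})^{1/2}\le7/m$. ∎

## C The study of the rankings

In the proofs of Theorems 1 to 3, we take
$$m:=\lfloor K^{1/32}/2\rfloor,\qquad\text{so that }m^{-8}\ge256\,K^{-1/4}.$$
All the errors are at most $1$, so we may assume that $K$ exceeds a large absolute constant. For $\delta\in[1/\log K,1]$, we then have $\delta\ge4/m$ and
$$\frac1{m^{\delta/(48\ell(\Lambda))}-1}\le\frac1{m^{\delta/48}-1}\le CK^{-c\delta}.$$
Theorems 1 and 2 thus follow from Proposition 2 once we check its assumptions on $\rho$ and $I_j$.

### C.1 Block scores

*Proof of Theorem 1.* Clearly $\rho=K^{-1/2}\le m^{-7}$. Since $D_jf$ does not depend on $z_j$, the variable $\gamma_j$ does not depend on whether $j\in R$. Hence $s_j=\rho I_j$.

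Given $(t,R,z_{R^c})$, the covariance of $f(z)$ and $z_j$ is $t(1-t)\gamma_j$ for $j\in R$. Bessel's inequality gives $\sum_js_j\le1/4$.

Let $j\notin J$. One of the $K$ selected words has a score of at most $1/(4K)$. Allowing for estimation errors of $1/K$, we get $s_j\le3/K$. Therefore $I_j\le3K^{-1/2}\le m^{-8}$, as required.

To estimate the scores, draw $(t,z,R)$ and resample the block twice, independently, to get $y$ and $y'$. The variable
$$f(y)f(y')\,\frac{(y_j-t)(y_j'-t)}{t(1-t)}\,\mathbf 1_{j\in R}$$
has mean $s_j$ and second moment at most $1$. The same two queries serve for all $j$. The median of $O(\log(2d/\eta))$ means of $O(K^2)$ draws is within $1/K$ of $s_j$ for all $j$, with probability at least $1-\eta$. ∎

### C.2 LIME coefficients

Let $t\sim\mu_\nu$. Since $(1-t)/2\le1-\sqrt t\le1-t$, we have $ch\le\int_0^1k\le Ch$. The density of $\mu_\nu$ is therefore at least $c/h$ on $[1-h,1]$, and at most $(C/h)\,e^{-(1-t)^2/(8h^2)}$ on $[0,1]$. Define
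$$b_j:=\mathbb E[f(z)(z_j-t)]=\mathbb E[t(1-t)D_jf(z)].$$

**Lemma 4 (Approximation of $\beta$).** *There is an absolute constant $C_0$ such that the following holds for $d\ge C_0h^{-8}$. The law of $z(t)$ is within $d^{-1/4}$ in total variation of the weighted law of LIME. Moreover, there is $\kappa\in(0,1/2]$ such that $|\kappa\beta_j-b_j|\le d^{-1/4}$ for all $j$.*

*Proof.* Write $\bar z=|z|/d$. Start from a uniform $t$. The two laws are obtained by reweighting with $k(t)$ and with $k(\bar z)\mathbf 1_{|z|<d}$, respectively. We have
$$|k(\bar z)-k(t)|\le\frac{|\sqrt{\bar z}-\sqrt t|}{\nu}\le\frac{|\bar z-t|}{\nu\sqrt t},$$
whose expectation is at most $1/(\nu\sqrt d)$. Also $\mathbb P(|z|=d)=1/(d+1)$. After normalization, the total variation distance is at most $Ch^{-2}d^{-1/2}$.

By exchangeability, the vector $(z_j-\bar z)_j$ is centered given $\bar z$. Under $\mathbb E_\pi$, its covariance is $\kappa$ times the projection onto the vectors with zero sum, where
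$$\kappa=\frac d{d-1}\,\mathbb E_\pi[\bar z(1-\bar z)]\in(0,1/2].$$
The least-squares problem thus splits into two orthogonal parts. With $\bar\beta=\frac1d\sum_j\beta_j$, we get
$$\kappa(\beta_j-\bar\beta)=\mathbb E_\pi[f(z)(z_j-\bar z)],\qquad d\bar\beta=\frac{\mathrm{Cov}_\pi(f(z),\bar z)}{\mathrm{Var}_\pi(\bar z)}.\tag{7}$$
These identities hold for every $d\ge2$.

Since $\mathbb E|\bar z-t|\le d^{-1/2}$, the first right-hand side is within $Ch^{-2}d^{-1/2}$ of $b_j$. Likewise, $\mathrm{Var}_\pi(\bar z)$ is within $Ch^{-2}d^{-1/2}$ of $\mathrm{Var}(t)$. The density of $t$ is at most $C/h$, so $\mathrm{Var}(t)\ge ch^2$. For large $C_0$, we deduce that $\mathrm{Var}_\pi(\bar z)\ge ch^2$ and $|\bar\beta|\le C/(hd)$. The total error is at most $Ch^{-2}d^{-1/2}\le d^{-1/4}$. ∎

*Proof of Theorem 2.* If $d\le K$, then $f_J=f(z)$ and the error is zero. If $K<C_0h^{-8}$, the term $Ch^{-1}K^{-c}$ exceeds $1$ for suitable constants. We may therefore assume $d>K\ge C_0h^{-8}$. By Lemma 4,
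$$|\kappa\hat\beta_j-b_j|\le\tfrac32K^{-1/4}\qquad\text{for all }j.$$

Bessel's inequality at each $t$, followed by Jensen's inequality, gives $\sum_jb_j^2\le1/16$. So some $i\in J$ has $|b_i|\le K^{-1/2}$. For $j\notin J$, we have $|\hat\beta_j|\le|\hat\beta_i|$, and hence $|b_j|\le4K^{-1/4}$.

Take $\rho=0$, so that $\gamma_j=D_jf(z)$. As $f$ is unate and $|D_jf|\le1$,
$$I_j\le\mathbb E\big[t(1-t)|D_jf(z)|\big]=|b_j|\le m^{-8}\qquad\text{for all }j\notin J.\tag{8}$$
This is the remaining assumption of Proposition 2. ∎

## D The study of monotone models

For a monotone model, $F(t):=\mathbb E_tf(z(t))$ is nondecreasing on $\mathbb R$, with values in $[0,1]$. For a constant $\delta$, we have
$$\mathbb E_t[f^+-f^-]=F(t+\delta)-F(t-\delta),\qquad\int_{\mathbb R}\big(F(t+\delta)-F(t-\delta)\big)\,dt\le2\delta.\tag{9}$$

*Proof of the upper bound in Theorem 3.* Put $\epsilon=\log(e/h)/\log K$. We may assume that $d>K$ and that $\epsilon$ is below a small absolute constant. Since $K=(e/h)^{1/\epsilon}$, this ensures that $K$ is large, that $K\ge C_0h^{-8}$, and that $h\epsilon\ge4/m$. In particular, Eq. (8) holds.

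For $i\ge1$ and $1-t\in[(i-1)h,ih)$, choose $\delta(t)=ih\epsilon$. Then $\delta\in[4/m,1]$ and $\Lambda\le\min(1,2ih)$, so that $\ell(\Lambda)\le2ih\log(e/h)$. It follows that
$$\frac{\delta\log m}{48\,\ell(\Lambda)}\ge\frac{\log m}{96\log K}\ge c .$$
We combine Proposition 2 with Eqs. (1) and (9) and the bound on the density of $\mu_\nu$:
$$\mathbb E|f(z)-f_J|\le C\,\mathbb E[f^+-f^-]+\frac Cm\le C\sum_{i\ge1}\frac{e^{-(i-1)^2/8}}h\,ih\epsilon+\frac Cm\le C\epsilon .$$

The law of $t$ given $z$ depends only on $|z|$. Hence $\mathbb E[f_J\mid z]$ is a function of $(z_J,|z|)$, and by Jensen's inequality it is also within $C\epsilon$ of $f(z)$ in $L^1$. Passing to $\mathbb E_\pi$ costs at most $K^{-1/4}\le C\epsilon$, by Lemma 4. Finally, replacing any function of $(z_J,|z|)$ by the conditional expectation of $f(z)$ at most doubles the $L^1$ error. ∎

*Proof of Corollary 1.* By Bessel's inequality at each $t$,
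$$\|\mathrm{Sh}\|_2\le\int_0^1\frac{dt}{2\sqrt{t(1-t)}}=\frac\pi2 .$$
With $\rho=0$, every $j\notin J$ therefore satisfies $I_j\le\mathrm{Sh}_j/4\le K^{-1/2}$. This replaces Eq. (8), and the previous proof applies with $h=1$. ∎

*Proof of Corollary 2.* Eq. (2) is trivial unless $\tau$ is small and $\delta\ge1/\log(1/\tau)$. In that case, apply Proposition 2 with $t=1/2$, $J=\emptyset$, $\rho=0$ and $m=\lfloor\tau^{-1/8}\rfloor$. We have $I_j\le\tau\le m^{-8}$ and $\hat f=\alpha$. The error $\mathcal L_\delta(\hat f)$ is exactly the left-hand side of Eq. (2), and Proposition 2 bounds it by $C\tau^{c\delta}$.

Now let $f$ be monotone, with $\alpha\in[1/4,3/4]$. Eq. (2) gives $F(1/2-\delta)\le C\tau^{c\delta}$. For $t\le1/2$, put $t'=\max(t,1/4)$. Then
$$\mathbb E_tD_jf\le\mathbb E_{t'}[f(z)\mid z_j=1]\le4F(t')\le C\tau^{c(1/2-t')}.$$
The integral over $[0,1/2]$ is at most $C/\log(1/\tau)$. The interval $[1/2,1]$ is handled in the same way, using $D_jf(z)\le1-f(z^{j\to0})$. ∎

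## E Lower bounds

*Proof of Proposition 1.* We use a version of the classical tribes function. Let $L=\lceil2/h\rceil$, so that $L\le3/h$ and $L\delta\le1/8$. Let $w$ be the smallest integer such that $N:=L^w\ge4K$. Form $N$ disjoint groups of $w$ words, and leave the other words unused. Set $f(z)=1$ if and only if every group keeps at least one word.

Fix $J$, and call a group *hidden* if it does not meet $J$. At least $3N/4$ groups are hidden. Consider the rates $t$ such that
$$x:=1-t+\delta\in\Big[\Big(1-\frac1{2w}\Big)\frac1L,\ \frac1L\Big].\tag{10}$$
The deletion probability is $x$ in $z(t-\delta)$ and $x-2\delta$ in $z(t+\delta)$. These satisfy
$$\frac12\le Nx^w\le1,\qquad x-2\delta\ge x(1-4L\delta)\ge xe^{-6L\delta}.$$

Condition on $t$ and on all the $U_j$ outside the hidden groups. With probability at least $1-K/N\ge3/4$, every group that is not hidden keeps a word in $z(t-\delta)$. On this event, the conditional probabilities satisfy
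$$\mathbb P(f^-=1)\ge\Big(1-\frac1N\Big)^N\ge\frac14,\qquad\mathbb P(f^+=0)\ge1-\exp\Big(-\frac38e^{-6L\delta w}\Big)\ge\frac3{16}e^{-6L\delta w}.$$
We may assume that predictors take values in $[0,1]$. A predictor that is determined by the conditioning then has a conditional error at least the smaller of these two probabilities. Its error at rate $t$ is thus at least $\frac9{64}e^{-6L\delta w}$.

We must also account for $|z|$. Let $Z$ be the number of kept words that are unused and outside $J$. Given $t$ and the variables $U_j$ of all the other words, $|z|$ equals the binomial variable $Z$ shifted by at most $Nw+K$. As $d\to\infty$, this shift changes the law by $o(1)$ in total variation, uniformly in $J$ and in the rates satisfying Eq. (10). We can therefore replace $|z|$ by $Z$, which is determined by the conditioning above. For large $d$, every function of $(z_J,t,|z|)$ has an error of at least $\frac18e^{-6L\delta w}$ at these rates.

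The rates satisfying Eq. (10) form an interval of length $1/(2wL)$ inside $[1-h,1]$. It has $\mu_\nu$-measure at least $c/w$. Hence
$$\mathcal L_\delta(\hat f)\ge\frac cw\,e^{-6L\delta w}.$$
The first claim follows since $w\le1+\log(4K)/\log L$. For the second, take $L=2$ and $\delta=0$, and note that $t=1/2$ satisfies Eq. (10). ∎

*Proof of the lower bound in Theorem 3.* Apply Proposition 1 with $\delta=0$, for which $\mathcal L_0(\hat f)=\mathbb E|f(z)-\hat f|$. By Lemma 4, replacing $\mathbb E$ by $\mathbb E_\pi$ changes this error by at most $d^{-1/4}$, which is negligible for large $d$. ∎
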